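# Long-Run Analysis of Iterative Voting with a Changing Electorate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When preferences are i.i.d. and one alternative is the most likely first choice, iterative plurality voting changes expected welfare by an exponentially small amount. We ask whether this remains true if the poll stays open while the electorate is renewed. About $n$ agents are present, they arrive and leave one at a time, newcomers vote truthfully, and best responses reach an equilibrium after every change. For any fixed number of alternatives and large $n$, we identify the long-run winner on two families of generic, strictly positive preference distributions.

If the plurality order agrees with the majority relation except possibly on its top pair, then under every scheduler the winner is the member of that pair with the larger value of $\sqrt{\text{plurality share}}+\sqrt{\text{runoff share}}$. If all plurality shares are close enough, majority margins are bounded away from zero, and the scheduler is slightly noisy, the winner is the alternative that overturns the largest plurality deficit in a pairwise majority contest, provided that this deficit exists and is well separated from the others. The long-run welfare effect is linear in $n$, with either sign, on open sets of distributions. On one such set, with three alternatives and a noisy scheduler, the alternative ranked last by every positional scoring rule almost always wins, although the plurality favorite is a Condorcet winner.

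## 1 Introduction

Suppose that a large online community keeps a standing poll on its default meeting time. Morning is the first choice of 41% of members, noon of 39%, and evening of 20%, while 57% prefer noon to morning. On an ordinary day nobody can change the result alone, so nobody has a reason to vote strategically. But members join and leave, and one day morning and noon tie. The evening supporters then take sides, and noon wins. Their votes stay on the board after the fluctuation has passed. How long does noon keep its victory?

Iterative voting (IV), introduced by Meir et al. [9], models such polls by letting agents revise their votes one at a time. Brânzei et al. [1] measured its quality by comparing the truthful winner with the worst reachable equilibrium. Kavner and Xia [5] showed that the welfare difference can be linear in the number of agents $n$, but that under the impartial culture its expectation favors the equilibrium. They later studied other i.i.d. preferences [6]. With three alternatives, the expected difference is at most of order $\sqrt n$. With any number of alternatives, it is exponentially small whenever the most likely first choice is unique [6, Proposition 1].

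This last conclusion holds for almost every distribution, because an electorate that is drawn once is unlikely to tie. An electorate that is continually renewed is certain to tie. The effect of strategic behavior then depends on how the waiting time for a tie compares with the lifetime of its consequences.

### 1.1 Our Contribution

We keep the preferences, utilities and best responses of [6] and add turnover. At every instant the electorate is still an i.i.d. sample, now of Poisson size. Let $p_1>\dots>p_m$ be the first-choice probabilities, and let $q_{cd}\ne\frac12$ be the probability of preferring $c$ to $d$. We call $(w,r)$ an *upset* of *size* $p_r-p_w$ if $p_w<p_r$ but $q_{wr}>\frac12$.

**Theorem (Informal).** *For a strictly positive distribution and large $n$, the following alternative wins for all but an exponentially small fraction of the time.*

1. *Suppose there is no upset except possibly $(2,1)$. Under every scheduler, the winner is $2$ if $\sqrt{p_2}+\sqrt{q_{21}}>\sqrt{p_1}+\sqrt{q_{12}}$, and $1$ if the inequality is reversed.*
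2. *Suppose that $p_1-p_m$ is small enough, that ranking probabilities and majority margins are bounded away from zero, and that one upset is clearly the largest. Under every noisy scheduler, the winner is the majority winner of that upset.*

In the example, $\sqrt{.39}+\sqrt{.57}>\sqrt{.41}+\sqrt{.43}$, so in the long run noon wins almost all the time. More generally, the welfare effect is $\Theta(n)$ or $-\Theta(n)$ on open sets where the effect in [6] is exponentially small (Corollary 1). The second rule is perverse: a larger deficit in first choices can help an alternative win.

Section 2 defines the model, Section 3 proves the main results from six lemmas, and Section 4 concludes. The appendices prove the lemmas.

### 1.2 Related Work

The closest work is [5, 6]. Our Lemma 1(b) is an equilibrium form of their observation that two-way ties are resolved by majority [5, Lemma 1]. Lemma 1(a) adapts the convergence arguments of Meir et al. [9] and Reyhani and Wilson [14]. Mousseau et al. [10] show that iteration raises the Condorcet efficiency of plurality in random elections. All of these papers fix the electorate.

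Lykouris, Syrgkanis and Tardos [8] study the price of anarchy under turnover, for learning agents in auctions and congestion games. It is classical that plurality voters may coordinate on two alternatives and exclude a better one [12]. Weigel, Berriaud and Wattenhofer [16] derive two-candidate competition from synchronous trembling-hand responses in a fixed electorate. Our agents hold no such beliefs and move only when pivotal.

Comparing entry and exit times is the method of Freidlin and Wentzell [4], and Lemma 2 is a version of Ellison's radius–coradius argument [2]. Okada and Sawa [13] apply stochastic stability to votes between a status quo and a challenger, where a Condorcet winner is always stable. The square-root exponent of a Poisson tie is familiar from Myerson [11]. We know of no earlier analysis of IV with turnover.

## 2 Preliminaries

**Basic setting.** Fix $m\ge3$ alternatives and a distribution $\pi$ on their strict rankings. Let $p_c$ be the probability that $c$ is ranked first, and $q_{cd}$ the probability that $c\succ d$. Throughout, $\pi$ is *generic*: every $\pi_R$ is positive, the $p_c$ are distinct, and no $q_{cd}$ equals $\frac12$. We label the alternatives so that $p_1>\dots>p_m$, and say that $c$ *beats* $d$ if $q_{cd}>\frac12$.

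A *state* lists the ranking and vote of each agent present. In its preference profile $P$, there are $N$ agents, of whom $N_R$ have ranking $R$, $\sigma_c$ rank $c$ first, and $P[c\succ d]$ prefer $c$ to $d$. The vector $(N_R)$ is the *population*.

Let $s_c$ be the number of votes for $c$. We encode an arbitrary fixed tie-breaking order by distinct numbers $\theta_c\in(0,1)$ and put $x_c=s_c+\theta_c$. The winner maximizes $x_c$, and $c$ *trails* by $\max_dx_d-x_c$.

**Rank-based additive utility.** An agent gets utility $u_i$ from her $i$th choice, where $u_1\ge\dots\ge u_m$ and $u_1>u_m$. The total utility of $c$ is $\mathrm{SW}(P,c)$, and its mean utility under $\pi$ is $U_c$.

**Iterative plurality voting.** An agent can *move* if switching her vote to some alternative makes it win, and she prefers it to the current winner. She then switches to her favorite such alternative. A state without moves is a Nash *equilibrium*. A *phase* is a sequence of moves, possibly empty, continued until an equilibrium.

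A *scheduler* selects the movers, using the past and its own randomness. It is *noisy* if every agent who can move is selected with conditional probability at least $\lambda/N$, for a fixed $\lambda>0$. An adversary who chooses uniformly with probability $\lambda$ is an example.

### 2.1 Turnover and the Long-Run Loss

**Definition 1 (Open poll).** Agents with ranking $R$ arrive at Poisson rate $n\pi_R$ and initially vote truthfully. Each agent leaves at rate $1$ and takes her vote with her. Every arrival or departure is followed by an instantaneous phase. At time $0$, a Poisson$(n)$ number of agents with i.i.d. rankings vote truthfully, and a phase is run.

The state at time $t$ is the equilibrium after the latest phase. The population does not depend on the votes. It is stationary, with a law $\Pi$ under which the $N_R$ are independent Poisson$(n\pi_R)$ variables.

**Definition 2 (Long-run winner and loss).** Let $P_t$ be the profile at time $t$, $\omega_t$ the winner, and $\omega_t^0$ the truthful plurality winner of $P_t$. The *expected loss* is
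$$\Lambda_t=\mathbb E\big[\mathrm{SW}(P_t,\omega_t^0)-\mathrm{SW}(P_t,\omega_t)\big].$$
We call $w$ the *long-run winner* if $\limsup_{t\to\infty}\Pr(\omega_t\ne w)\le e^{-\Omega(n)}$.

Since $\Pr(\omega_t^0\neq1)\le e^{-\Omega(n)}$, the Cauchy–Schwarz inequality shows that a long-run winner $w$ satisfies
$$\limsup_{t\to\infty}\big|\Lambda_t-n(U_1-U_w)\big|\le e^{-\Omega(n)}.\tag{1}$$

## 3 Characterization of Long-Run Iterative Voting

Suppose that the members of an upset $(w,r)$ tie. Supporters of other alternatives take sides, and $w$ wins by the smallest possible margin. Newcomers favor $r$, so the tie soon recurs, and each recurrence recruits more supporters of the other alternatives. The tie therefore sustains itself.

It can end if $w$ loses its majority, which is the exit that governs Theorem 1. It can also end if $w$ stays clear of $r$ for long enough that the strategic votes expire. This exit governs Theorem 2, and it is least likely when $p_r-p_w$ is largest.

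**Theorem 1 (Square-root rule).** *Let $\pi$ be generic, with no upset except possibly $(2,1)$. Under every scheduler, the long-run winner is $2$ if*
$$\sqrt{p_2}+\sqrt{q_{21}}>\sqrt{p_1}+\sqrt{q_{12}},\tag{2}$$
*and it is $1$ if the reverse strict inequality holds.*

**Theorem 2 (Largest-upset rule).** *For all $m\geq3$ and $\eta>0$ there is $\delta_0>0$ with the following property. Let $\pi$ be generic with $\delta:=p_1-p_m<\delta_0$, all $\pi_R\ge\eta$, and all $|q_{cd}-\frac12|\ge\eta$. Suppose that an upset $(w,r)$ has size $\Delta\ge\eta\delta$ and that every other upset has size at most $\Delta-\eta\delta$. Then $w$ is the long-run winner under every noisy scheduler.*

**Corollary 1.** *Let $m=3$. Each of the following holds on a nonempty open set of distributions, for large $n$ and then large $t$.*

1. *With $\vec u=(2,1,0)$ and any scheduler, $\Lambda_t\le-0.2n$.*
2. *With $\vec u=(2,1,0)$ and any scheduler, $\Lambda_t\ge0.1n$.*
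3. *Alternative $1$ is the Condorcet winner and $U_1>U_2>U_3$ for every $\vec u$, but $3$ is the long-run winner under every noisy scheduler. Thus $\Lambda_t=\Theta(n)$ for every $\vec u$.*

*Proof.* List the rankings in the order $123,132,213,231,312,321$. The distributions
$$(.30,.11,.20,.19,.02,.18)\quad\text{and}\quad(.12,.29,.38,.01,.02,.18)$$
have $p=(.41,.39,.20)$, $q_{21}=.57$, and no upset besides $(2,1)$. They satisfy (2), and $U_1-U_2$ equals $-.22$ and $.14$ respectively.

For the third claim, start from $\frac1{30}(4,6,9,1,6,4)$ and transfer a small mass $\delta/2$ from $321$ to $123$. Then $1$ beats both rivals, and the only upset is $(3,2)$, of size $\delta/2$. The second-place probabilities are $\frac1{30}(15,8,7)$, so $U_1>U_2>U_3$ for every $\vec u$. Theorem 2 applies with $\eta=1/40$.

All the conditions hold strictly, so (1) gives the claims on neighborhoods of these distributions. ∎

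### 3.1 Common Framework

**Remark.** Estimates are uniform over the stated starting states, their histories, and the admissible schedulers. "With high probability" (w.h.p.) refers to $n\to\infty$ with $\pi$ fixed. We put $H=(\log n)^2$ and $h=\lceil n^{2/3}\rceil$. A state is *typical* if $|N_R-n\pi_R|\le n^{0.6}$ for all $R$. The set of typical states in which all votes are truthful is $S$.

A *contact $(w,r)$* is an equilibrium won by $w$ in which $r\neq w$ trails by less than $1$. A vote is *aligned* with a pair of alternatives if it is truthful or goes to the member of the pair that the agent prefers. A state is *clean* for the pair if all votes are aligned. A *standoff $(w,r)$* is a contact $(w,r)$ that is clean for $\{w,r\}$.

**Lemma 1.**

*(a) Every phase is finite. An alternative that trails by more than $2$ at its start receives no vote during it. The final winner suffers no net loss of votes in it.*

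*(b) At a contact $(w,r)$, everyone who prefers $r$ to $w$ votes for $r$. Hence $P[w\succ r]\ge s_w\ge s_r\ge P[r\succ w]$.*

*(c) Let $w$ win an equilibrium $E$ in which all alternatives outside $\{w,r\}$ trail by more than $3$, and let $E'$ be the next equilibrium. The intervening phase is* two-way*: each mover switches to the member of $\{w,r\}$ that she prefers. Moreover:*

- *(i) If no $w$-voter prefers $r$ to $w$ in $E$, the same holds in $E'$, and $r$ can win $E'$ only at a contact $(r,w)$.*
- *(ii) Suppose the phase has a move and $w$ wins $E'$. Then $r$ trails by less than $2$ in $E'$, and the phase raises $s_w-s_r$ by at most $2$. If $E'$ is not a contact, the phase removes a misaligned vote. If neither $E$ nor $E'$ is a contact, $r$ suffers no net loss in the phase.*
- *(iii) If $E$ is clean, so is $E'$, and $E'$ is a contact whenever the phase has a move.*

A set of states *leads to $G$ at cost $a$* if, from each of its states, the poll enters $G$ within time $O(H)$ with probability at least $e^{-an-o(n)}$. Costs add along successive steps, and *for free* means at cost $0$. A set $G$ has *depth at least $b$ for $w$* if, for every $b'<b$ and every start in $G$, alternative $w$ wins throughout the next $e^{b'n}$ time units with probability $1-e^{-\Omega(n)}$.

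**Lemma 2.** *If the equilibria with $N\le2n$ lead to $G$ at cost $a$, and $G$ has depth at least $b>a$ for $w$, then $w$ is the long-run winner.*

**Lemma 3.** *Assume that $\pi(c\text{ is first and }w\succ r)<p_w$ whenever $(w,r)$ is an upset and $p_w<p_c<p_r$. Under every scheduler, the equilibria with $N\le 2n$ lead for free to the union of $S$ and the typical standoffs of upsets. Those won by $1$ lead for free to $S$.*

These lemmas are proved in Appendix B. We also use four standard tools.

**Counting.** Let $Z$ count the agents whose ranking and vote lie in a given set. Suppose such agents arrive at total rate $n\alpha$ and leave at rate $\beta$ each. Then $dZ=(n\alpha-\beta Z)\,dt+dJ+dM$. Here $J$ records the net effect of phases, and $M$ is a martingale with unit jumps and predictable variation $\int(n\alpha+\beta Z)\,dt$. Thus
$$Z(t)-\frac{n\alpha}\beta=e^{-\beta(t-t_0)}\Big(Z(t_0)-\frac{n\alpha}\beta\Big)+\int_{(t_0,t]}e^{-\beta(t-\xi)}\,d(J+M)(\xi).\tag{3}$$
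Call the $M$-integral the *noise*. Starting with $O(n)$ agents, Doob's inequality and integration by parts bound it by $n^{0.55}$ for all $t_0\le t\le H$, w.h.p. The same error bound holds for bounded, time-dependent rates.

In particular, suppose two counts have $\beta=1$ and $\alpha>\alpha'$, and no phase in $(t_0,t]$ lowers $Z-Z'$. Then
$$(Z-Z')(t)\ge\min\{(Z-Z')(t_0),\,n(\alpha-\alpha')\}-o(h).\tag{4}$$

**Forcing.** When $N=O(n)$, any prescribed sequence of $O(h)$ consecutive arrivals occurs within unit time with probability $e^{-O(h)}$, and is therefore free. To *boost $c$ by $k$* is to force $k$ arrivals who rank $c$ first. Boosting the winner of an equilibrium creates no move. Under a noisy scheduler, prescribing a bounded number of available moves is also free.

**Tilting.** Obtain a law $Q$ by multiplying arrival and departure rates by bounded predictable factors $z\geq0$ for a bounded time. With $\ell(z)=z\log z-z+1$, its relative entropy is
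$$K=\mathbb E_Q\int\sum(\text{original rate})\,\ell(z)\,dt.$$
Every event $A$ satisfies $\Pr(A)\ge\exp(-(K+\log2)/Q(A))$ [7, Appendix 1]. So an outcome that holds w.h.p. under $Q$ has cost $\limsup K/n$.

**Population fluctuations.** If $\Pi(B)\le e^{-In+o(n)}$, then from population $y$,
$$\Pr(\text{the population visits }B\text{ by time }T)\le(1+T)\,e^{-In+o(n)}/\Pi(y).\tag{5}$$
Indeed, in stationarity the rate of entries to $B$ equals the rate of exits, which is at most $\mathbb E_\Pi[(n+N)\mathbf 1_B]$. By Stirling's formula, $\Pi(y)=e^{-o(n)}$ for typical $y$.

Finally, let $X,Y$ be independent Poisson variables with means $(\alpha+o(1))n$ and $(\alpha'+o(1))n$, where $\alpha>\alpha'>0$. Put $k=\lfloor n\sqrt{\alpha\alpha'}\rfloor$. Chernoff's bound and Stirling's formula show that
$$\Pr(Y\ge X-5)\ \text{ and }\ \Pr(X=k,\,Y=k+1)\ \text{ are both }\ e^{-n(\sqrt\alpha-\sqrt{\alpha'})^2+o(n)}.\tag{6}$$

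### 3.2 Proof of Theorem 1

Put $I_c=(\sqrt{p_1}-\sqrt{p_c})^2$ and $I_{\rm maj}=(\sqrt{q_{21}}-\sqrt{q_{12}})^2$. The assumption of Lemma 3 is vacuous here. So the equilibria with $N\le2n$ lead for free to $S$ or, if $2$ beats $1$, to a typical standoff $(2,1)$.

In a state that is clean for $\{1,2\}$, we have $s_1\ge\sigma_1$ and $s_c\le\sigma_c$ for $c\ge3$. Lemma 1(c) therefore applies, and the state stays clean, as long as
$$\sigma_c\le\sigma_1-5\quad\text{for all }c\ge3.\tag{7}$$

**Step 1: Inequality (2) holds.** Then $2$ beats $1$, and $I':=\min\{I_{\rm maj},I_3\}>I_2$. Let $B$ consist of the populations that violate (7) or have $P[1\succ2]\ge P[2\succ1]$. By (6), $\Pi(B)\le e^{-I'n+o(n)}$.

Let $G$ consist of the typical clean equilibria won by $2$. Until the population visits $B$, Lemma 1(b) excludes contacts $(1,2)$, so $2$ keeps winning by Lemma 1(c)(i). By (5), $G$ has depth at least $I'$ for $2$.

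Now start in $S$. W.h.p. all initial agents have left by time $H$. Independently, the later agents who are present then form independent Poisson counts with means $n\pi_R(1-e^{-H})$. By (6) and (3), with probability at least $e^{-I_2n-o(n)}$ we have $\sigma_2>\sigma_1$ and $N\leq 2n$ at time $H$, and a typical population at time $2H$. By (5), also requiring no visit to $B$ removes a negligible part of this probability.

On this event, either a move occurs by time $H$ and produces a contact $(2,1)$, or the state is still truthful at time $H$ and $2$ wins it. Either way, the poll is in $G$ at time $2H$. Thus $S$ leads to $G$ at cost $I_2<I'$. Typical standoffs $(2,1)$ already lie in $G$, so Lemma 2 applies.

**Step 2: The reverse inequality holds.** A truthful state stays truthful, with winner $1$, while $\sigma_c\le\sigma_1-5$ for all $c\ne1$. By (5) and (6), $S$ has depth at least $I_2$ for $1$. If $1$ beats $2$, Lemma 2 finishes the proof.

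Otherwise $I_{\rm maj}<I_2$. By the last sentence of Lemma 3, it suffices to lead a typical standoff $(2,1)$ to an equilibrium won by $1$ with $N\le2n$, at a cost arbitrarily close to $I_{\rm maj}$.

Let group $i\in\{1,2\}$ consist of the agents who prefer $i$ within $\{1,2\}$. The group probabilities are $\mu_1=q_{12}$ and $\mu_2=q_{21}$. Fix a small $\varepsilon>0$ and then a large $T$. On $[0,T]$, put
$$z_1(t)=1+\big(\sqrt{\mu_2/\mu_1}+\varepsilon-1\big)e^{t-T},\qquad z_2(t)=1+\big(\sqrt{\mu_1/\mu_2}-1\big)e^{t-T}.$$
Multiply the arrival rates of group $i$ by $z_i$ and its departure rates by $1/z_i$.

W.h.p., $N_R=n\pi_R\zeta_i+o(n)$ for each ranking $R$ in group $i$, where $\zeta_i'=z_i-\zeta_i/z_i$ and $\zeta_i(0)=1$. We have $\zeta_1\ge1\ge\zeta_2$, so (7) holds throughout. The function $z_i$ solves the same differential equation, so $|\zeta_i-z_i|=O(e^{-T})$. Hence $N\le2n$ throughout, and $P[1\succ2]>P[2\succ1]$ on a final interval whose length is positive and independent of $n$.

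Suppose that $2$ wins throughout $[0,T]$. The last contact precedes this final interval, and no move follows that contact. After it, $D=s_2-s_1\ge0$ has drift
$$np_2z_2-s_2/z_2-np_1z_1+s_1/z_1\le-n(p_1-p_2).$$
Since $D\le1$ at the contact and the martingale term is $o(n)$, we get $D(T)<0$, a contradiction. So w.h.p. $1$ wins at some time in $[0,T]$.

Finally, $\ell(z_i)+z_i\ell(1/z_i)=(z_i-1)\log z_i=\frac d{dt}\ell(z_i)$. The cost is therefore at most
$$\mu_1\ell(z_1(T))+\mu_2\ell(z_2(T))+O(Te^{-T})=I_{\rm maj}+O(\varepsilon+Te^{-T}).\qquad∎$$

### 3.3 Proof of Theorem 2

Here and in Appendix A, we assume the hypotheses of Theorem 2 and put $L=\log(1/\delta)$. Constants in bounds involving $\delta$ depend only on $m$ and $\eta$. We take $\delta$ small and then $n$ large.

A state is *near* if $N_R=n(\pi_R+O(\delta))$ for all $R$. In a near state, $\sigma_c=n(1/m+O(\delta))$ and all majorities agree with $\pi$. Since $q_{dc}\ge p_d+\eta$, Lemma 1(b) shows that at a near contact $(c,d)$,
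$$c\text{ beats }d\qquad\text{and}\qquad s_c\ge s_d\ge n(1/m+\eta/2).\tag{8}$$

A near equilibrium is *ready for $c$* if $c$ wins, all votes for $c$ are truthful, and there are $O(\delta n)$ untruthful votes in total. The next three lemmas are proved in Appendix A. The constants in each conclusion depend on those in its hypothesis. We apply the lemmas only a bounded number of times.

**Lemma 4.** *For $c\notin\{v,d\}$, the near standoffs $(v,d)$ lead to states ready for $c$ at cost $\frac m8\max\{p_d-p_v,0\}^2L+O(\delta^2)$.*

**Lemma 5.** *For $d\ne c$, the states ready for $c$ lead, at cost $O(\delta^2)$, to near contacts between $c$ and $d$ with $O(\delta n)$ misaligned votes. From a truthful start, the contact is a standoff.*

**Lemma 6.** *The set $G$ of near contacts $(w,r)$ with $O(\delta n)$ misaligned votes has depth at least $(1-o(1))\frac m8\Delta^2L$ for $w$, where $o(1)$ refers to $\delta\to0$.*

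**Step 1: Reach a simple state.** For distinct $c,v,d$ we have $\pi(c\text{ is first and }v\succ d)\le p_c-\eta<p_v$. So by Lemma 3 we may start in $S$ or at a typical standoff of an upset.

**Step 2: Leave any other standoff.** A typical standoff $(w,r)$ is in $G$. Any other upset omits some $c\in\{w,r\}$. Apply Lemma 4 to this $c$, and then Lemma 5 to the pair $\{w,r\}$. By (8), the resulting contact is in $G$. The cost is at most
$$a=\tfrac m8(\Delta-\eta\delta)^2L+O(\delta^2).$$

**Step 3: Leave the truthful states.** The states of $S$ are ready for $1$, and $w\ne1$. Lemma 5 leads them to a standoff between $1$ and $w$ at cost $O(\delta^2)$. If $r=1$, this standoff is in $G$. Otherwise $1$ beats $w$, because $(w,1)$ would be a larger upset than $(w,r)$. The standoff is then $(1,w)$. Lemma 4 with $c=r$, followed by Lemma 5, leads it to $G$ at cost $O(\delta^2)$.

**Step 4: Compare cost and depth.** We have $\Delta^2-(\Delta-\eta\delta)^2\ge\eta^2\delta^2$ and $\Delta\le\delta$. For small $\delta$, the depth in Lemma 6 therefore exceeds $a$. Lemma 2 completes the proof. ∎

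## 4 Discussion and Future Directions

The rarity of ties protects an election held once, but it need not protect a poll that stays open. Strategic votes can sustain the tie that produced them. On an open set of distributions, Corollary 1 shows that this replaces the best alternative by the worst.

Our results have three main limitations. First, the guarantees apply after a time exponential in $n$, and the threshold $\delta_0$ given by our proof is very small. Second, we use the assumption that agents can respond between any two changes of the electorate. If several agents are replaced at once, a lead can change hands without a contact. Third, Theorem 2 uses scheduler noise to prescribe five moves in Lemma 4, and we do not know its counterpart for a fully adversarial scheduler.

It remains open to describe the long-run outcome for every generic distribution. Theorem 2 suggests that the answer depends on whole paths of the population, even for three alternatives. The impartial culture also needs a separate analysis, since it has no drift to restore a tie.

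## Appendix A: Close-Race Proofs

### A.1 Proof of Lemma 4

Put $g=\max\{p_d-p_v,0\}$. By (8) and cleanliness, all alternatives outside $\{v,d\}$ initially trail by $\Omega(n)$.

**Step 1: Place two supporters of $c$ with $v$.** Force the arrival of an agent who ranks $c$ first and prefers $v$ to $d$. By Lemma 1(a) and (b), this creates no move. Next force an arrival for $d$, which makes $d$ win, and prescribe that the first newcomer moves to $v$. The gap between $v$ and $d$ is restored. Everyone who prefers $d$ to $v$ still votes for $d$, so the state is again a standoff.

Repeat this once, call the two movers *marked*, and boost $v$ by $h$. All of this is free. In Steps 2 and 3 we tilt the departure rates of the marked agents to zero, which adds only $O(L)=o(n)$ to the entropy.

**Step 2: Let the strategic votes expire.** Put $\rho=mg/4+C_1\delta^2$, for a constant $C_1$ chosen below. For small $\delta$ we have $\rho\le m\delta$. Multiply by $1+\rho$ the rates of arrivals for $v$ and of departures of $d$-voters. Multiply by $1-\rho$ the rates of arrivals for $d$ and of departures of $v$-voters.

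Until a move occurs, (3) shows that w.h.p. each $s_j$ is within $o(h)$ of $ny_j$, where $y_j(0)=s_j(0)/n$ and
$$y_v'=(1+\rho)p_v-(1-\rho)y_v,\qquad y_d'=(1-\rho)p_d-(1+\rho)y_d,\qquad y_j'=p_j-y_j\ \ (j\ne v,d).$$
For $t\le L$, these equations and (8) give
$$y_v\ge\tfrac1m-\delta+\tfrac\eta2e^{-t},\qquad y_d\ge\tfrac1m-O(\delta),\qquad y_j\le\tfrac1m+O(\delta),$$
and also $y_v,y_d\le\frac1m+O(\delta+e^{-t})$. None of these constants depends on $C_1$.

Choose a constant $C_0\geq0$ such that $y_v-y_j\ge\delta$ for all $j\ne v,d$ up to time $T=L-C_0$. Choose $C_1$ such that $\rho(p_v+p_d+y_v+y_d)\ge g$. Then
$$(y_v-y_d)'=p_v-p_d+\rho(p_v+p_d+y_v+y_d)-(y_v-y_d)\ge-(y_v-y_d).$$
Hence $n(y_v-y_d)\ge\delta h$ on $[0,T]$. W.h.p., all rivals of $v$ therefore trail by at least $\delta h/2$, and no move occurs.

Since $\ell(1\pm\rho)=\rho^2/2+O(\rho^3)$, the cost is
$$\Big(\frac{\rho^2}2+O(\rho^3)\Big)\int_0^T(p_v+p_d+y_v+y_d)\,dt\le\frac m8g^2L+O(\delta^2).$$
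W.h.p., only $O(ne^{-(1-\rho)T})=O(\delta n)$ initial agents remain at time $T$. The later agents vote truthfully and number $n(\pi_R+O(\delta))$ for each ranking. So the state is near and has $O(\delta n)$ untruthful votes.

**Step 3: Bring $c$ close to $v$.** Restore the rates of the unmarked agents. Then raise the total arrival rates for $v$ and $c$ by $2\delta n$ and $C_2\delta n$ respectively, proportionally across rankings. Stop when $c$ first trails by less than $3$, or after unit time.

No move occurs before stopping, because (4) keeps all other rivals at least $\delta h/3$ behind. For large $C_2$, equation (3) would give $s_v<s_c$ after unit time. So w.h.p. we stop earlier, with $2<x_v-x_c<3$. The tilt factors are $1+O(\delta)$, so the cost is $O(\delta^2)$ and the state stays near.

**Step 4: Hand over the lead.** Force one arrival for $c$, and prescribe three moves.

1. A marked agent moves from $v$ to $c$, giving $0<x_c-x_v<1$.
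2. An agent who ranks $d$ first and prefers $v$ to $c$ moves from $d$ to $v$, giving $0<x_v-x_c<1$. Such an agent exists because the state is near.
3. The other marked agent moves from $v$ to $c$, giving $1<x_c-x_v<2$.

Each is a valid move, since no alternative outside $\{v,c\}$ can be made to win. Every rival of $c$ now trails by more than $1$, so only a $c$-voter could change the winner. All $c$-voters rank $c$ first. The state is therefore an equilibrium ready for $c$. ∎

### A.2 Proof of Lemma 5

Boost $c$ by $h$. For unit time, raise the total arrival rates for $c$ and $d$ by $2\delta n$ and $C_3\delta n$, proportionally across rankings. This costs $O(\delta^2)$ and w.h.p. keeps the state near. Stop at the first contact between $c$ and $d$.

We argue by induction over the equilibria before this contact. As long as the phases are two-way, Lemma 1(c)(i) shows that $c$ wins. By Lemma 1(a) and (4), every alternative outside $\{c,d\}$ then trails by at least $h/2$, so the next phase is two-way as well. In particular, no misaligned vote is created.

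Suppose there is no contact within unit time. By Lemma 1(c)(ii), each nonempty phase removes one of the $O(\delta n)$ misaligned votes and raises $s_c-s_d$ by at most $2$. Initially $s_c-s_d=O(\delta n)$. So (3) gives, at time $1$,
$$s_c-s_d\le O(\delta n)+(1-e^{-1})(3-C_3)\delta n.$$
This is negative for large $C_3$, a contradiction. ∎

### A.3 Proof of Lemma 6

We use Freedman's inequality ([3]; see [15, Appendix B] for continuous time). For a martingale with $M(0)=0$ and jumps of absolute value at most $1$,
$$\Pr\big(M(t)\ge A\text{ and }\langle M\rangle(t)\le V\text{ for some }t\big)\le\exp\Big(-\frac{A^2}{2(V+A/3)}\Big).\tag{9}$$

Start in $G$, and put $\kappa=\delta L^{2/3}$. Let $\tau$ be the first time that some $|N_R-n\pi_R|$ exceeds $\kappa n$, or that an alternative outside $\{w,r\}$ trails by less than $3$. On $[0,\tau]$, all phases are two-way and (8) still holds at contacts. By Lemma 1(b) and (c)(i), $w$ wins throughout $[0,\tau]$. It remains to bound $\Pr(\tau\le\mathcal T)$ for a given horizon $\mathcal T$.

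**Step 1: Discard large fluctuations.** Let $M_w,M_r$ be the martingales of $s_w,s_r$, stopped at $\tau$. We discard two events:

- Some $|N_R-n\pi_R|$ exceeds $\kappa n$ by time $\mathcal T$.
- For some integer $k\le\mathcal T$, one of $M_w,M_r$ moves at least $\kappa n$ from its value at time $k$ during $[k,k+1]$.

A near population has stationary mass at least $e^{-O(\delta^2)n}$. By Poisson tail bounds, (5) and (9), the two events have total probability at most $(1+\mathcal T)e^{-\Omega(\kappa^2)n}$. Outside them, summing over unit intervals bounds the noise in (3) by $O(\kappa n)$, for both $s_w$ and $s_r$, up to time $\min\{\tau,\mathcal T\}$.

**Step 2: An exit needs a long period without contact.** Suppose that $\tau\le\mathcal T$ and neither discarded event occurs. Some $c\notin\{w,r\}$ then trails by less than $3$ at time $\tau$. Since $s_c\le\sigma_c+O(\delta n)$,
$$s_w(\tau)\le n(1/m+O(\kappa)).\tag{10}$$
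Put $T=L-2\log L-1$, so that $e^{-T-1}=\delta L^2$. No phase lowers $s_w$. If $s_w\ge n(1/m+1/L)$ at some time in $[\tau-T-1,\tau]$, then (3) gives $s_w(\tau)\ge n(1/m+\delta L-O(\kappa))$, contradicting (10).

Thus $s_r\le s_w<n(1/m+1/L)$ throughout that interval. By (8), the interval contains no contact. Since time $0$ is a contact, $\tau>T+1$. Choose an integer $k$ with $[k,k+T]\subseteq[\tau-T-1,\tau]$.

**Step 3: Such a period is unlikely.** Let $D=s_w-s_r\ge0$ and $M=M_w-M_r$. At the last contact before time $k$, we have $D\le1$. By Lemma 1(c)(ii), the phases between that contact and $\tau$ raise $D$ by $O(\delta n)$ in total. Equation (3) therefore gives $D(k)=O(\kappa n)$.

Integrating $dD=-(n\Delta+D)\,dt+dJ+dM$ now yields
$$M(k+T)-M(k)\ge n(\Delta T-O(\kappa))=(1-o(1))\,n\Delta L,$$
where we used $\Delta\ge\eta\delta$. The predictable variation over the same interval is
$$\int_k^{k+T}(np_w+np_r+s_w+s_r)\,dt\le(1+o(1))\frac{4nL}m.$$
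Apply (9) and take a union bound over $k\le\mathcal T$. Together with Step 1, this gives
$$\Pr(\tau\le\mathcal T)\le(1+\mathcal T)\Big(e^{-(1-o(1))\frac m8\Delta^2Ln}+e^{-\Omega(\kappa^2)n}\Big).$$
Since $\kappa^2=\delta^2L^{4/3}$ dominates $\Delta^2L$ as $\delta\to0$, the lemma follows. ∎

## Appendix B: Proofs of the Framework Lemmas

### B.1 Proof of Lemma 1

(a) Let $\Phi$ be the largest coordinate of $x$ after one vote is removed from the winner. Then $\Phi<\max x\le\Phi+1$. Call a move a *defection* if the mover was voting for the winner.

After any move, removing a vote from the new winner leaves the old vector minus the mover's old vote. So a defection preserves $\Phi$, while any other move raises $\Phi$ to the old value of $\max x$. A defection also moves a vote up in the mover's ranking. Hence phases are finite.

Let $x^0$ be the vector at the start of the phase. Every winner during the phase has $x$-value greater than the initial $\Phi$, which is at least $\max x^0-1$. An alternative that trails by more than $2$ cannot reach this value with its first new vote, so it receives none. The final winner $w$ has $x_w>x_w^0-1$, and so $x_w\ge x^0_w$.

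(b) An agent who prefers $r$ to $w$ and does not vote for $r$ could make $r$ win. The inequalities follow.

(c) After one arrival or departure, the alternatives outside $\{w,r\}$ still trail by more than $2$. By (a), the phase is two-way. After its last move, the displaced winner trails by less than $1$ unless that move is a defection, in which case it trails by less than $2$. In a two-way phase, a defector's old vote is misaligned and every mover's new vote is aligned. This proves (iii).

For (i), every new $w$-voter prefers $w$ to $r$, so nobody defects from $w$. If $r$ wins $E'$, it took the lead either through the arrival or departure alone, or through a last move that is not a defection. In both cases $w$ trails by less than $1$.

For (ii), $x_w-x_r$ exceeds $-1$ at the start of the phase and is below $2$ at its end, so its integer increase is at most $2$. If $E'$ is not a contact, the last move is a defection from $r$. If $E$ is not a contact either, $w$ wins at the start of the phase, so $\Phi\ge x_r^0$. Since $r$ wins just before the last move, its final value satisfies $x_r+1>x_r^0$. Hence $x_r\ge x_r^0$. ∎

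### B.2 Proof of Lemma 2

Choose $b'\in(a,b)$ and $t\ge e^{b'n}$. Place $k=\lfloor e^{b'n}/n\rfloor$ disjoint intervals of length $n$ in $[t-e^{b'n},t]$. By stationarity and Markov's inequality, at least half of them start with $N\le2n$, except with probability $e^{-\Omega(n)}$.

Given the past, each such interval contains a visit to $G$ with probability at least $e^{-an-o(n)}$. The probability that $k/2$ of them all fail is at most $(1-e^{-an-o(n)})^{k/2}\le e^{-\Omega(n)}$. After the first visit, $w$ wins through time $t$ with probability $1-e^{-\Omega(n)}$. ∎

### B.3 Proof of Lemma 3

If $1$ wins, boost it by $h$. By (4), w.h.p. there is no move for time $H$. By then the initial agents have left and the population is typical, so the state is in $S$.

In general, first wait for time $H$, which makes the population typical w.h.p. The construction below uses boundedly many boosts of size $O(h)$. By (3), the population w.h.p. stays within $O(h)$ of its mean, so its majorities agree with $\pi$.

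**Step 1: Define stages.** A *stage $(w,r)$*, where $p_r\ge p_w$ and possibly $r=w$, starts at an equilibrium won by $w$ with $x_r-x_c\ge h$ for all $c\notin\{w,r\}$. Boosting the current winner $w$ by $h$ starts a stage $(w,w)$. A stage ends when the first of the following occurs.

1. Alternative $w$ no longer wins. Step 2 shows that $r$ then wins. Boost $r$ by $h$ and start stage $(r,r)$.
2. Alternative $w$ still wins, and some $c$ with $p_c>p_r$ trails by less than $4$. Boost $w$ by $2h+10$ and then $c$ by $h+4$, which causes no move. Start stage $(w,c)$.
3. Time $H$ has elapsed.

The pair $(p_w,p_r)$ increases lexicographically from stage to stage. So there are at most $m^2$ stages, and the last ends in the third way.

**Step 2: Each stage is two-way.** We claim that w.h.p., while $w$ wins during stage $(w,r)$, every $c\ne w$ with $p_c<p_r$ trails by at least $h/2$. All phases of the stage are then two-way, and they are empty if $r=w$.

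Assume the claim before time $t$, and suppose that $w$ wins at $t$. So far, no phase has lowered $s_w$ or raised $s_c$. If $p_c<p_w$, apply (4) to $s_w-s_c$. If $p_w<p_c<p_r$ and the stage has had no contact up to and including $t$, then no phase has lowered $s_r$, by Lemma 1(c)(ii). In that case apply (4) to $s_r-s_c$.

In the remaining case there has been a contact, so $(w,r)$ is an upset by Lemma 1(b). Let $Z$ count the $c$-voters who prefer $w$ to $r$. No phase raises $Z$, and by assumption its arrival rate is below $np_w$. Thus (4) gives $s_w-Z\ge h-o(h)$ throughout. At contacts $s_c=Z$, which proves the claim if $t$ is a contact.

Otherwise, let $t_0\le t$ be the time of the first equilibrium after the last contact. At time $t_0$ we have $s_w-s_c\ge h-o(h)$ and $x_w-x_r<2$, so $s_r-s_c\ge h-o(h)$. No phase in $(t_0,t]$ lowers $s_r$, by Lemma 1(c)(ii). Another application of (4) proves the claim.

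**Step 3: Examine the last stage.** Measure time from its start. W.h.p., the population is typical throughout $[H/3,H]$, the agents present at time $0$ have left by $H/3$, and those present at $H/3$ have left by $H$.

If $r=w$, there are no moves, and the stage ends in $S$. Otherwise, the state is clean for $\{w,r\}$ throughout $[H/3,H]$. If this interval had no contact, it would have no move, by Lemma 1(c)(iii). The state at time $H$ would then be truthful and won by $1$, which is impossible because $w$ wins and $p_w<p_r$. So the interval contains a typical standoff $(w,r)$, and $(w,r)$ is an upset by Lemma 1(b). ∎
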